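# Online Retrieval Can Determine Additive Memory Values Within a Tight log log n Factor of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

What an agent can learn about its memories depends on which sets it retrieves. LEDGER (Behnam, 2026) alters retrieval so that more memory values become determined, with no bound on how long this takes. We ask how fast any retrieval rule can be. In our setting, values are additive, queries are i.i.d., and each retrieval keeps the query's $h$ top-ranked memories and adds at most $\ell$ of the next $m$. We compare the expected number of episodes a rule needs to determine all $n$ values with the number needed by a designer who sees every query in advance. For LEDGER this ratio can be infinite. A rule that only flips coins has ratio at most $2m/\ell$, which is $6$ under LEDGER's window and size limits. A polynomial-time rule has ratio $O(\log\log n)$ for every window. Neither rule knows the query distribution. We prove a matching lower bound: if $h\ge3$, $h+m\le n/2$ and $\ell\le e^{\sqrt{\ln n}}$, the best worst-case ratio is $\Theta(\min\{m/\ell,\log\log n\})$, even for rules that know the distribution.

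## 1 Introduction

An agent that wants to value its memories has little freedom to experiment. Users choose the queries, and each answer needs the memories most relevant to it. The agent controls only a few spare places in each retrieval, and it must fill them before it sees the next query. We study *how many more episodes this takes than if all queries were known in advance*.

Behnam (2026) showed that logs with a fixed retrieval size determine no Shapley value. He proposed LEDGER, which fills the spare places with the relevant memories retrieved least often, and evaluated it on repeated passes over a fixed set of questions. He left open whether a rule based on optimal design would do better. Tight bounds on the number of evaluations are known when the evaluated sets can be chosen freely (Uribarri and Matakos, 2026), but here each query limits the choice.

Two memories show the difficulty. Suppose that only the values of $a$ and $b$ are still unknown. The current query offers both and has one spare place. The next query will offer just one of them. With hindsight we take the other one now and finish in two episodes, while an online rule has to guess. We determine how far such wrong guesses can accumulate.

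There are three results, all for additive values and i.i.d. queries. First, we construct a query distribution on which every online rule leaves most values undetermined long after hindsight has determined them all (Section 3). Second, we give two rules, COIN and PACK, whose guarantees hold on every distribution for which hindsight finishes (Section 4). Third, the bounds match over the range in the last row of Table 1.

**Table 1.** Expected episodes to determine all values, divided by the hindsight optimum.

| Rule | Worst-case ratio | Conditions |
|---|---|---|
| LEDGER | $\infty$ | its published parameters; even $n\ge42$ |
| COIN | at most $2m/\ell$ | any $h,m,\ell$ |
| PACK | $O(\log\log n)$ | any $h,m,\ell$ |
| Best online rule | $\Theta(\min\{m/\ell,\log\log n\})$ | $h\ge3$, $h+m\le n/2$, $\ell\le e^{\sqrt{\ln n}}$ |

Appendix A discusses earlier work, Appendix B contains the proofs, and Appendix C gives the limitations.

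## 2 Background and Problem Formulation

**Preliminaries.** We use the model of Behnam (2026) at resolution $d=1$, the resolution of his experiments on real logs. Retrieving $S\subseteq[n]$ has value $\theta_0+\sum_{i\in S}\theta_i$, and $\theta_i$ is the Shapley value of memory $i$. Put $p=n+1$. An episode that retrieves $S$ adds the row
$$x(S)=e_0+\sum_{i\in S}e_i\in\mathbb R^p$$
to the log. Memory $i$ is *determined* when $e_i$ lies in the span of the rows. All $n$ memories are determined exactly when the rows span $\mathbb R^p$.

**Setting.** Fix integers $h\ge1$ and $1\le\ell\le m$, with $M=h+m\le n$. A query $q$ has a *window* $R_q$ of its $M$ most similar memories. The top $h$ form the *protected* set $H_q$, and the other $m$ are *optional*. A set $S$ is *admissible* for $q$ if
$$H_q\subseteq S\subseteq R_q,\qquad |S\setminus H_q|\le\ell .$$
Let $V_q$ be the span of the admissible rows. It is spanned by $x(H_q)$ and the vectors $e_j$ for optional $j$.

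LEDGER uses a window of $20$. It retrieves the top $2$, $3$ or $5$ memories together with the $1$, $2$ or $3$ least-retrieved memories of the window. Its sets are therefore admissible for $(h,m,\ell)=(2,18,6)$.

**Input and output.** Queries are drawn independently from a distribution $\mathcal D$, which may use arbitrary rankings. An *online rule* sees each query and returns an admissible set before the next one arrives. It may use a random seed and past outcomes. Outcomes carry no information about later queries, so we treat their noise as part of the seed.

**Problem.** Let $\tau$ be the first episode after which the rule's log determines every memory. Let $\tau^*$ be the first $t$ for which some choice of admissible sets for $q_1,\dots,q_t$ determines every memory. We consider distributions with $T^*=\mathbb E\tau^*<\infty$. The *ratio* of a rule is $\mathbb E\tau/T^*$, and the *price of online retrieval* is
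$$\Gamma(n,h,m,\ell)=\inf_{\text{rules}}\ \sup_{\mathcal D}\ \frac{\mathbb E\tau}{T^*}.$$
Since $\tau\ge\tau^*$, every ratio is at least $1$.

## 3 What Online Retrieval Leaves Undetermined

**Retrieving by counts.** Two memories can be retrieved often and still never be retrieved apart. Their high counts then stop LEDGER from using the queries that could separate them.

**Proposition 1 (LEDGER can stall).** *Let $\delta>0$ and let $n\ge42$ be even. There is a distribution with $T^*<\infty$ on which LEDGER, with the parameters above and any tie-breaking, never determines more than $40$ memories with probability at least $1-\delta$.*

**Every online rule.** That failure can be repaired. The next one applies to all rules.

**Theorem 1 (Online retrieval falls behind).** *Let $h\ge3$ and $M\le n/2$. Let $L\ge1$ be an integer with*
$$32L\ell\le m,\qquad (32L\ell)^{2^{L+8}}\le n .$$
*There is a distribution with $T^*<\infty$ such that every online rule, even one that knows the distribution, determines at most $M+\sqrt n$ memories in the first $\lfloor LT^*/128\rfloor$ episodes with probability at least $1/3$. Its ratio is therefore at least $L/384$.*

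The construction places memories at the leaves of a tree of depth $L$. A query at a node can supply an equation about a small share of that node's children. Hindsight directs it to a child that the lower levels will fail to finish, so all levels work at once. An online rule cannot identify that child until the lower levels have almost finished, so the levels work one after another. The number of children is squared at each level, which allows depth of order $\log\log n$.

**Fewer protected memories.** The construction uses three protected memories to express one value through two others. A wide window makes this unnecessary.

**Proposition 2 (Wide windows).** *Let $h\ge1$ and $M\le n/2$, and let $L\ge1$ be an integer with $(32L\ell)^{2^{L+4}}\le m$. On some distribution, every online rule has ratio at least $L/384$. For fixed $\ell$, this gives $\Gamma=\Omega(\log\log m)$.*

## 4 COIN and PACK: Matching the Lower Bound

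**Flipping coins.** COIN draws $\ell$ distinct optional memories uniformly at random. It keeps each independently with probability $1/2$, and retrieves those kept together with $H_q$. It never reads the log.

**Theorem 2 (Coins against hindsight).** *Let $\alpha=\ell/(2m)$. For every distribution and every $T$, COIN satisfies*
$$\Pr[\tau\le T]\ \ge\ \Pr[\tau^*\le \mathrm{Bin}(T,\alpha)],$$
*where the binomial variable is independent of $\tau^*$. Hence $\mathbb E\tau\le(2m/\ell)\,T^*$.*

At $(h,m,\ell)=(2,18,6)$, COIN retrieves five memories on average and at most eight. No admissible rule finishes more than six times faster in expectation, on any distribution. This covers rules based on optimal design and rules that see the future.

**Packing completions.** Let $Q$ be a list of queries and $W$ a subspace of $\mathbb R^p$. A *completion* of $W$ is a subset of $Q$ with one admissible row for each member, such that these rows and $W$ span $\mathbb R^p$. Let $\mathrm{pack}_W(Q)$ be the largest number of completions on disjoint subsets of $Q$. It is infinite if $W=\mathbb R^p$. Repeated queries count as distinct members of $Q$.

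A *phase at scale $b$* lasts $128b$ episodes and proceeds as follows.

1. Let $W$ be the span of the log at the start of the phase. Keep it fixed throughout the phase.
2. Give each arriving query an independent uniform tag in $[0,1]$.
3. Sort the phase's queries so far, including the current one, by tag. Compute a maximum family of disjoint completions of $W$ by a fixed deterministic procedure.
4. If this family assigns a row to the current query, retrieve that set. Otherwise retrieve $H_q$.

Let $J=\lceil\log_2\ln p\rceil+1$. PACK runs $2J$ phases at each scale $b=1,2,4,\dots$ until every memory is determined.

**Theorem 3 (Packing against hindsight).** *On every distribution, PACK satisfies $\mathbb E\tau\le CJ\,T^*$ for an absolute constant $C$. It can be run with at most one optional memory per episode, in time polynomial in $n$ and the number of episodes.*

The proof tracks how many disjoint completions a fresh block of queries contains. At a large enough scale, a phase doubles this number with probability at least $0.9$. Once the number reaches $\ln p$, one more successful phase finishes. The main step is to count the possible obstructions to doubling, using only the fact that hindsight succeeds (Lemma 4).

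**The price.** The better of the two rules meets Theorem 1.

**Corollary 1 (Price of online retrieval).** *If $h\ge3$, $M\le n/2$ and $\ell\le e^{\sqrt{\ln n}}$, then*
$$\Gamma(n,h,m,\ell)=\Theta\big(\min\{m/\ell,\ \ln\ln n\}\big)$$
*with absolute constants. The order is the same for rules that know the distribution.*

## 5 Conclusion

For additive values and i.i.d. queries, knowing future queries saves at most a factor $O(\log\log n)$ in the time needed to value a whole store. In the range of Corollary 1, coin flips are optimal in the worst case, up to a constant, while $m/\ell\le\ln\ln n$. For wider windows PACK is optimal in the same sense. The exact dependence on the window with one or two protected memories remains open.

## References

- Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. STOC, 1994.
- N. Bansal, M. Prabhu, S. Singla and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.
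- A. Behnam. Top-$k$ retrieval leaves memory value undetermined. arXiv:2611.03289, 2026.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- B. Haeupler. Analyzing network coding gossip made easy. STOC, 2011.
- D. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 1999.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA, 2013.
- L. Lovász. On determinants, matchings, and random algorithms. FCT, 1979.
- H. Perfect. A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.*, 1969.
- K. Quanrud. Quotient sparsification for submodular functions. SODA, 2024.
- R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.
- J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 1980.
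- G. Uribarri and A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- W. Xu and A. K. Tang. A generalized coupon collector problem. arXiv:1010.5608, 2010.

# Appendix

## A Preliminaries and Related Work

### A.1 Classical results

Besides Hall's theorem and standard tail bounds, we use two results.

**Independent transversals** (Rado, 1942; Perfect, 1969). Let $(A_q)_{q\in Q}$ be a finite family of finite non-empty sets of vectors. The largest dimension spanned by one vector from each set is
$$\min_{Z\subseteq Q}\Big(|Z|+\dim\operatorname{span}\bigcup_{q\notin Z}A_q\Big).$$
For rational vectors, matroid intersection finds a best choice in polynomial time (Edmonds, 1970).

**The Schwartz–Zippel lemma** (Schwartz, 1980). A nonzero polynomial of degree at most $D$ vanishes with probability at most $D/N$ when its variables are independent and uniform on a set of $N$ numbers.

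### A.2 Related work

**Memory valuation.** The linear model, the test for determined values and the relevance window come from Behnam (2026). That paper gives no bound on the number of episodes its retrieval rule needs. Uribarri and Matakos (2026) count the evaluations needed for exact Shapley values at each interaction order, with no restriction on the sets evaluated.

**Random arrivals with choices.** Xu and Tang (2010) study a collector who keeps one of several uniformly drawn coupons. Here the offers have an arbitrary distribution and may be linearly dependent. The closest competitive bound we know is that of Bansal et al. (2026). They obtain a tight $\log\log n$ ratio for the maximum load when edges drawn from a known graph are oriented online. Their objective is congestion with two choices per arrival, while ours is the time to reach full rank. Our lower bound follows the level-by-level style of induction of Azar et al. (1994).

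**Techniques.** Generic vectors in place of combinatorial choices go back to Lovász (1979). Tracking a random combination through its chance of leaving a hyperplane is familiar from network coding (Haeupler, 2011). Solving the offline problem on each prefix and following the solution for the newest arrival is the method of Kesselheim et al. (2013). Lemma 4 plays the role of cut counting in Karger (1999) and quotient counting in Quanrud (2024). Its bound has no dependence on the dimension.

## B Proofs

### B.1 Retrieving by counts

*Proof of Proposition 1.* Split the store into two pools $P_1,P_2$ of $20$ memories each and $N=(n-40)/2$ pairs.

- Each pair has a *common* query of probability $(1-\eta)/N$. It ranks the pair first and second, and fills its window from $P_1$.
- Each memory $i$ has a *rare* query of probability $\eta/n$. It ranks $i$ last in its window, behind $19$ members of $P_2\setminus\{i\}$.

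Two occurrences of the rare query for $i$ allow the rows $x(H_q)$ and $x(H_q)+e_i$. Hence $T^*<\infty$.

For a fixed pair, consider the number of its common queries so far minus the number of all rare queries so far. This random walk ever reaches $-1$ with probability at most $N\eta/(1-\eta)$. For small $\eta$, with probability at least $1-\delta$, none of the $N$ walks does.

On this event, whenever the rare query of a paired memory $i$ arrives, $i$ has been retrieved strictly more often than every member of $P_2$. It is neither among the three least-retrieved memories of the window nor among the top five, so LEDGER omits it. The two members of each pair are thus always retrieved together, and neither is determined. ∎

### B.2 The lower bound

We let queries arrive by independent Poisson processes of total rate $\Lambda$. The sequence of queries is then i.i.d., with probabilities proportional to the rates, and independent of the arrival times.

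**The tree.** Put
$$w=32L\ell,\qquad B_s=w^{2^{s+3}},\qquad X=B_{L+1},\qquad \lambda_s=8\ln B_s,\qquad N_s=4L\ln B_s .$$
Then $B_{s+1}=B_s^2$ and $\sum_{i<s}\lambda_i\le\lambda_s$. The hypothesis of Theorem 1 says that $w\le m$ and $X^{16}\le n$.

The root has level $L$, the leaves have level $0$, and a node of level $s\ge1$ has $B_s$ children. The number of leaves is $n_0=B_1\cdots B_L\le X$, and there are fewer internal nodes than leaves. Queries arrive at each level-$s$ node at total rate $\lambda_s$.

When a level $s\ge1$ is fixed, we write $y=B_s^{1/8}$. Then
$$y\ge w^2\ge1024,\qquad \ln B_s\le y,\qquad wN_s\le y^2/8. \tag{1}$$

**Lemma 1 (Colourings).** *The children of a level-$s$ node have a list of $B_s$ colourings with $w$ colours with the following property. Choose at most $N_s$ different colourings from the list, and at most $\ell$ colours in each. Then at least $y^6/2$ children avoid all the chosen colours.*

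*Proof.* Colour independently and uniformly. For a fixed choice, each of the $y^8$ children independently avoids the chosen colours with probability at least
$$(1-\ell/w)^{N_s}\ge e^{-N_s/(16L)}=y^{-2}.$$
By the Chernoff bound, fewer than $y^6/2$ do so with probability at most $e^{-y^6/8}$. By (1), there are at most $(1+B_s2^w)^{N_s}\le e^{y^3}$ choices. A union bound finishes the proof. ∎

**Tree queries.** Each tree query has *options*, and each option has a *label* in $\mathbb Z^{n_0}$, with one coordinate per leaf.

- A leaf has one query with one option, labelled by the unit vector of that leaf.
- An internal node has $X^2$ queries for each colouring in its list, all of equal rate. Each query has one option per colour. The label of that option has entries in $\{1,\dots,8X\}$ on the leaves below the children of that colour, and is zero elsewhere.

**Lemma 2 (Hindsight on the tree).** *The label entries can be fixed so that, with probability at least $3/4$, one can choose at most one option from each tree arrival up to time $1$ and obtain labels that span $\mathbb R^{n_0}$.*

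*Proof.* We first match every leaf to a distinct arrival at that leaf or at one of its ancestors. For a non-empty set $A$ of leaves, let $\mathcal T_A$ consist of $A$ and its ancestors. Let $K_A$ count the arrivals at $\mathcal T_A$ by time $1$. Writing $s(v)$ for the level of $v$,
$$\Pr[K_A<|A|]\le 2^{|A|}\,\mathbb E\,2^{-K_A}\le\prod_{v\in\mathcal T_A}2e^{-\lambda_{s(v)}/2}=\prod_{v\in\mathcal T_A}2B_{s(v)+1}^{-2}.$$
Let $z_s$ be the sum of these products over all non-empty $A$, in a tree whose root has level $s$. Then $z_0=2B_1^{-2}\le1/B_1$, and by induction
$$z_s=2B_{s+1}^{-2}\big((1+z_{s-1})^{B_s}-1\big)\le 2(e-1)B_{s+1}^{-2}\le 1/B_{s+1}.$$
By Hall's theorem, the matching exists except with probability $1/X\le1/16$.

The probability that some query of an internal node arrives twice by time $1$ is at most $X(4\ln X)^2/(2X^2)\le1/16$.

Suppose the matching exists and no such query repeats. For each leaf, take the option of its matched arrival whose label is nonzero at that leaf. These labels form a square matrix. Treat the entries still to be fixed as variables. They are distinct, because no internal query repeats. The determinant has degree at most $X$. It is a nonzero polynomial, since setting the diagonal variables to $1$ and the others to $0$ gives the identity matrix.

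Now draw all entries independently and uniformly from $\{1,\dots,8X\}$. The determinant vanishes with probability at most $1/8$. The total failure probability is at most $1/4$, so some fixed choice of entries achieves this bound. ∎

**From labels to memories.** Start with $M$ *fillers*, labelled $0$, and one memory for each leaf, labelled by its unit vector. A leaf's memory is the option of its query. A *gate* takes two distinct existing memories and creates a new memory whose label is minus the sum of their labels.

A gate on two fillers creates a memory with label $0$. Two further gates, one with a leaf memory and one with a filler, add a unit vector to a label. So $17X^2$ gates suffice to create a new memory with any non-negative integer label of coordinate sum at most $8X^2$.

Create in this way one memory for each of the at most $X^5$ options of internal nodes, and one memory with the all-ones label. The number of non-fillers so far is at most
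$$X+17X^2(X^5+1)\le X^8\le\sqrt n .$$
Then extend the store to $n$ memories by a chain of gates, each applied to the previous memory and a filler, starting from the all-ones memory. Every coordinate of the label of these *padding* memories is $\pm1$.

There are three kinds of query. Fillers occupy all unspecified places in each window.

- A tree query protects only fillers and has its options among its optional memories.
- Each gate has a query of rate $n$ that protects its two inputs and its output. This uses $h\ge3$.
- Each filler has a query of rate $n$ in which it is optional.

Define a linear map $\Pi:\mathbb R^p\to\mathbb R^{n_0}$ that sends $e_0$ to $0$ and each $e_i$ to the label of memory $i$. It sends every admissible row of a gate or filler query to $0$. It sends a row of a tree query to the sum of the labels of the retrieved options.

**Hindsight is fast.** Every gate and filler query arrives at least twice by time $1$, except with probability at most $n(n+1)e^{-n}\le1/4$. The filler queries then yield $e_i$ for every filler, and hence $e_0$. Each gate row, in order of creation, involves a new memory. These rows therefore span a space of dimension $p-n_0$, which is $\ker\Pi$.

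With Lemma 2, the arrivals in any unit interval allow rows spanning $\mathbb R^p$ with probability at least $1/2$. Hindsight thus finishes at expected time at most $2$. That expected time equals $T^*/\Lambda$, so
$$T^*\le2\Lambda. \tag{2}$$

**Online rules are slow.** An episode *touches* a leaf if it is a tree query and retrieves an option whose label is nonzero at that leaf. Only episodes at the leaf or its ancestors can do so.

A node $v$ is *alive* if some leaf in its subtree has not been touched by any episode at a node of that subtree, including $v$. Otherwise $v$ is *dead*. Put $t_s=s/32$. Let $\mathcal O_s$ consist of the rule's seed and all arrivals, at all times, except those at tree nodes of level at most $s$.

**Lemma 3 (Survival).** *For every online rule, every $s\le L$ and every set $U$ of level-$s$ nodes,*
$$\Pr[\text{all of }U\text{ are dead at time }t_s\mid\mathcal O_s]\le2^{-|U|}.$$

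*Proof.* At time $0$ every leaf is alive. Let $s\ge1$ and assume the claim for $s-1$.

*Step 1: one more interval at level $s-1$.* Condition on $\mathcal O_{s-1}$, and fix a set $U'$ of level-$(s-1)$ nodes. Reveal the remaining arrivals up to $t_{s-1}$. Because the rule is online, this fixes its actions up to that time.

For each living $u\in U'$, choose a leaf that witnesses that $u$ is alive. The path from $u$ to this leaf receives no arrival in $(t_{s-1},t_s]$ with probability at least $\pi=e^{-\lambda_s/32}=y^{-2}$. In that case $u$ stays alive. The paths are disjoint, so these events are independent. With all probabilities conditional on $\mathcal O_{s-1}$,
$$\Pr[\text{all of }U'\text{ are dead at }t_s]\le\mathbb E\prod_{u\in U'}\big(1-\pi+\pi\mathbf 1[u\text{ is dead at }t_{s-1}]\big)\le(1-\pi/2)^{|U'|}. \tag{3}$$
The last step expands the product and applies the induction hypothesis to each subset of $U'$.

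*Step 2: the choices at level $s$.* Call a level-$s$ node *good* if by time $t_s$ it receives at most $N_s$ arrivals, all with different colourings. Its expected number of arrivals is $\mu=\lambda_st_s\le N_s/16$. It therefore fails to be good with probability at most $1/16+\mu^2/(2B_s)\le1/8$. These events are independent across nodes and independent of $\mathcal O_s$.

For a good node $v$, consider the children below which the episodes at $v$ touch nothing by time $t_s$. The rule has at most $2^{wN_s}$ ways to choose colours at $v$. Lemma 1 and (1) give the following property.

$(\ast)$ This set of children belongs to a family, fixed by the arrivals at $v$, of at most $e^{y^3}$ sets, each of size at least $y^6/2$.

If $v$ is dead, all children in that set are dead. Condition on $\mathcal O_{s-1}$, which fixes the good nodes and their families. Suppose $U$ contains $g$ good nodes. Take a union bound over one set from each of their families, and apply (3) to the union of the chosen sets. All of $U$ are dead with probability at most
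$$\big(e^{y^3}e^{-y^4/4}\big)^{g}\le4^{-g}.$$
Averaging over the level-$s$ arrivals gives at most $(1/8+1/4)^{|U|}\le2^{-|U|}$. ∎

*Proof of Theorem 1.* By Lemma 3, with probability at least $1/2$ some leaf $j$ is untouched at time $L/32$. The functional $x\mapsto(\Pi x)_j$ then vanishes on every row of the log. It is nonzero on $e_i$ for every padding memory $i$. So at most $M+\sqrt n$ memories are determined.

The number of episodes by that time is Poisson with mean $\Lambda L/32\ge n/32$. It is at least half its mean with probability at least $5/6$. By (2), half the mean is at least $LT^*/128$. Both events hold with probability at least $1/3$, and the set of determined memories only grows. Since $M+\sqrt n<n$, we also get $\mathbb E\tau\ge LT^*/384$. ∎

*Proof of Proposition 2.* Use the same tree and rates, with no gates or colourings. Every memory other than the leaves is a filler with its own query. Each node has one query, whose options are the leaf memories in its subtree. They fit in the window because $n_0\le X\le m$, and there are at least $M$ fillers because $M\le n/2$. The matching in Lemma 2 gives unit labels directly, so (2) holds.

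In Lemma 3, call a node good if it receives at most $N_s$ arrivals. Its episodes then touch leaves below at most $\ell N_s\le y^2/8$ children. There are at most $(B_s+1)^{y^2/8}\le e^{y^3}$ possibilities for these children, so $(\ast)$ holds and the lemma follows as before. An untouched leaf is undetermined, and the last paragraph of the previous proof gives the ratio $L/384$. ∎

### B.3 Flipping coins

*Proof of Theorem 2.* Let $U$ be a subspace with $V_q\not\subseteq U$. We first show that COIN's row lies outside $U$ with probability at least $\alpha$. If $e_j\in U$ for all optional $j$, then $x(H_q)\notin U$, and every admissible row lies outside $U$. Otherwise fix an optional $j$ with $e_j\notin U$. It is drawn with probability $\ell/m$. Given the draw and the other coins, the two possible rows differ by $e_j$, so at least one lies outside $U$.

Now fix $q_1,\dots,q_T$. Independently for each $t$, let $g_t$ be a standard Gaussian vector in $V_{q_t}$ with probability $\alpha$, and zero otherwise. Call $q_t$ *kept* in the first case.

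Replace the vectors $g_t$ by COIN's rows one at a time. No replacement lowers the probability of spanning $\mathbb R^p$. To see this, condition on the other $T-1$ vectors and let $U$ be their span. The vector at position $t$ matters only if $U$ is a hyperplane with $V_{q_t}\not\subseteq U$. In that case $g_t$ leaves $U$ with probability $\alpha$, and COIN's row does so with probability at least $\alpha$.

Suppose the kept queries allow admissible rows that span $\mathbb R^p$. Choose $p$ of them whose rows form a basis. The determinant is a nonzero polynomial on the product of their spaces $V_q$, so their Gaussian vectors form a basis almost surely.

The kept queries are $\mathrm{Bin}(T,\alpha)$ independent draws from $\mathcal D$. Averaging over the queries proves the first claim. Thus $\tau$ is stochastically dominated by the number of trials needed for $\tau^*$ successes of probability $\alpha$, whose mean is $T^*/\alpha$. ∎

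### B.4 Packing completions

For $Z\subseteq Q$, put $F_Z=\sum_{q\in Q\setminus Z}V_q$. Call $Z$ a *cut* if $V_q\not\subseteq F_Z$ for every $q\in Z$. For every integer $r\ge1$,
$$\mathrm{pack}_W(Q)\ge r\iff |Z|\ge r\operatorname{codim}(W+F_Z)\ \text{ for every cut }Z. \tag{4}$$

To prove (4), apply the transversal theorem in $(\mathbb R^p/W)^r$, letting each query place one admissible row in one of the $r$ summands. This gives the condition for all $Z\subseteq Q$. Removing from $Z$ the queries with $V_q\subseteq F_Z$ leaves $F_Z$ unchanged, so it suffices to check cuts.

The criterion depends only on the spaces $V_q$. Rows with at most one optional memory span these spaces, so they achieve the same packing number. Matroid intersection on those rows carries out step 3 of PACK in polynomial time.

Call $Q$ *robust* if a uniformly random subset of $Q$ contains a completion of $\{0\}$ with probability at least $1/2$.

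**Lemma 4 (Counting cuts).** *If $Q$ is robust, then $\sum_{\text{cuts }Z}8^{-|Z|}\le2$.*

*Proof.* Let $A_1,A_2$ be independent uniformly random subsets of $Q$. For a cut $Z$, let $E_Z$ be the event that $\sum_{q\in A_1\cup A_2}V_q=F_Z$. These events are disjoint, because $Z=\{q:V_q\not\subseteq F_Z\}$. The following three events together imply $E_Z$.

1. Neither $A_1$ nor $A_2$ meets $Z$. This has probability $4^{-|Z|}$ and is independent of the choices outside $Z$.
2. The space $\sum_{q\in A_1\setminus Z}V_q$ has dimension at least $p-|Z|$. This holds whenever $A_1$ contains a completion of $\{0\}$, since at most $|Z|$ of its rows come from $Z$. So it has probability at least $1/2$.
3. Given $A_1\setminus Z$ satisfying event 2, fix at most $|Z|$ queries of $Q\setminus Z$ whose spaces extend that space to $F_Z$. All of them lie in $A_2$, which has probability at least $2^{-|Z|}$.

Hence $\Pr[E_Z]\ge\frac12\,8^{-|Z|}$, and these probabilities sum to at most $1$. ∎

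Fix a scale $b\ge32T^*$. The *strength* $\sigma(W)$ is the largest $r$ such that $b$ independent queries have $\mathrm{pack}_W\ge r$ with probability at least $3/4$. It is monotone in $W$, and $\sigma(\mathbb R^p)=\infty$. Markov's inequality for $\tau^*$ gives $\sigma(W)\ge1$ for every $W$.

Consider a phase that starts from $W\ne\mathbb R^p$ with $\sigma(W)\ge r\ge1$. Let $W'$ be the span of the log at its end. Let $G$ be the event that its first $64b$ queries have $\mathrm{pack}_W\ge32r$. These queries form $64$ independent blocks, and $G$ holds if at least half of them have $\mathrm{pack}_W\ge r$. Hoeffding's inequality gives $\Pr[G]\ge1-e^{-8}$.

**Lemma 5 (Leaving a subspace).** *For every fixed subspace $F\supseteq W$ and every integer $c\ge1$,*
$$\Pr[G\text{ and }\operatorname{codim}(F+W')\ge c]\le\binom{\operatorname{codim}F}{c}e^{-16rc}.$$

*Proof.* We read the phase backwards. Let $Q_t$ be the unordered set of its first $t$ tagged queries, and let $x_t$ be the row of its $t$-th episode. This row is a function of $W$, $Q_t$ and the $t$-th tagged query. Put
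$$F^{(t)}=F+\operatorname{span}\{x_u:u>t\},\qquad d_t=\operatorname{codim}F^{(t)},\qquad Y_t=\binom{d_t}{c}\mathbf 1[\mathrm{pack}_W(Q_t)\ge32r].$$

Condition on $Q_t$ and all later tagged queries of the phase. This fixes $F^{(t)}$, $Y_t$ and the family computed in episode $t$. The $t$-th query is uniform on $Q_t$.

Suppose $Y_t>0$. Since $F^{(t)}\supseteq W$, each completion in the family has at least $d_t$ rows outside $F^{(t)}$. So $x_t\notin F^{(t)}$ with probability at least $32rd_t/t\ge rd_t/(4b)$. When this happens, $d_{t-1}=d_t-1$. The conditional expectation of $Y_{t-1}$ is therefore at most
$$\binom{d_t}{c}-\frac{rd_t}{4b}\binom{d_t-1}{c-1}=\Big(1-\frac{rc}{4b}\Big)Y_t\le e^{-rc/(4b)}\,Y_t .$$
If $Y_t=0$, then $Y_{t-1}=0$, because neither factor can grow as $t$ decreases.

Iterating from $t=128b$ down to $64b+1$ gives $\mathbb EY_{64b}\le\binom{\operatorname{codim}F}{c}e^{-16rc}$. Since $F^{(64b)}\subseteq F+W'$, the event in the lemma implies $Y_{64b}\ge1$. ∎

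**Lemma 6 (Doubling).** *With probability at least $0.9$, $\sigma(W')\ge2r$. If $r\ge\ln p$, then $W'=\mathbb R^p$ with probability at least $0.9$.*

*Proof.* For the second claim, take $F=W$ and $c=1$ in Lemma 5. The failure probability is at most $e^{-8}+pe^{-16r}<0.1$.

For the first claim, let $Q$ be a block of $b$ queries independent of the phase. A uniformly random subset of $Q$ consists of $K\sim\mathrm{Bin}(b,1/2)$ independent queries. Two applications of Markov's inequality give
$$\Pr[Q\text{ is not robust}]\le2\Pr[\tau^*\ge K+1]\le2T^*\,\mathbb E\frac1{K+1}\le\frac{4T^*}{b+1}\le\frac18 .$$

Fix a robust $Q$. It contains a completion of $\{0\}$, so (4) gives $\operatorname{codim}F_Z\le|Z|$ for every cut. If $\mathrm{pack}_{W'}(Q)<2r$, then by (4) some non-empty cut has $\operatorname{codim}(W'+F_Z)>|Z|/(2r)$.

Apply Lemma 5 with $F=W+F_Z$ and $c=\lfloor|Z|/(2r)\rfloor+1$. For a given cut, this inequality holds together with $G$ with probability at most $2^{|Z|}e^{-8|Z|}$. By Lemma 4,
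$$\Pr[\mathrm{pack}_{W'}(Q)<2r]\le e^{-8}+\sum_{\text{cuts }Z\ne\emptyset}8^{-|Z|}(16e^{-8})^{|Z|}\le33e^{-8}<\frac1{80}.$$

Now average over $Q$ and apply Markov's inequality over $W'$. With probability at least $0.9$, the subspace $W'$ satisfies
$$\Pr_Q[Q\text{ is robust and }\mathrm{pack}_{W'}(Q)<2r]\le1/8 .$$
For such $W'$, a fresh block has $\mathrm{pack}_{W'}\ge2r$ with probability at least $3/4$. ∎

*Proof of Theorem 3.* At a scale $b\ge32T^*$, start with $r=1$. While $r<\ln p$, call a phase successful if it ends with strength at least $2r$, and double $r$ when it does. Once $r\ge\ln p$, call a phase successful if it finishes the log. A failed phase does not lower the strength, and $J$ successes finish the log.

By Lemma 6, the expected number of failures in $2J$ phases is at most $J/5$. The scale ends unfinished only if more than $J$ phases fail. This has probability at most $1/5$, whatever happened at earlier scales.

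Let $b_0<64T^*$ be the first scale with $b_0\ge32T^*$. Scale $b$ uses at most $256Jb$ episodes, so
$$\mathbb E\tau\le256J\Big(2b_0+\sum_{i\ge1}5^{-i}2^ib_0\Big)\le768Jb_0=O(JT^*).$$
The claims about implementation were shown after (4). ∎

### B.5 The price

*Proof of Corollary 1.* Theorems 2 and 3 give the upper bound. For the lower bound, put
$$L=\Big\lfloor\min\Big\{\frac m{32\ell},\ \frac14\log_2\ln n\Big\}\Big\rfloor .$$
If $L\ge1$ and $n$ exceeds a suitable absolute constant, then
$$2^{L+8}\ln(32L\ell)\le256(\ln n)^{1/4}\big(\sqrt{\ln n}+\ln(8\log_2\ln n)\big)\le\ln n .$$
Theorem 1 then gives one distribution on which every rule has ratio at least $L/384=\Omega(\min\{m/\ell,\ln\ln n\})$. In the remaining cases, $\min\{m/\ell,\ln\ln n\}$ is at most an absolute constant, and every ratio is at least $1$. ∎

## C Discussion

**Scope.** The results concern when a log determines values in the additive model. They do not bound the variance of the estimates or the bias caused by query-dependent retrieval. They also assume independent queries, so they do not cover the repeated passes in the experiments of Behnam (2026).

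**Limitations.** Theorem 2 has a small explicit constant. The constants in Theorems 1 and 3 are large, so those theorems describe growth rates and say little about stores of present size. Answer quality enters only through the admissibility constraint, and we ran no experiments. In particular, COIN with $h=2$ protects fewer memories than LEDGER does at its larger sizes, and its cost in accuracy may differ. For $h\le2$ and fixed $\ell$, our bounds match when $m$ is bounded and when $n^{\Omega(1)}\le M\le n/2$, but they leave a gap for some windows in between.
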